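# A short proof that two-sided linear systems in max-algebra are solvable in strongly polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that $m\times n$ systems of two-sided $(\max,+)$-linear equations with finite rational coefficients can be solved by a deterministic strongly polynomial algorithm. The algorithm finds the maximum solution below a given finite bound, or reports that there is no solution. The result was stated by Butkovič and Zimmermann in 2006 for an algorithm later shown to be exponential, and it follows from a 2026 theorem of OpenAI on mean-payoff games. We simplify OpenAI's recursive search and apply it directly to the equations, quoting only the Frank–Tardos preprocessing, the ellipsoid method and basic facts on shortest paths. Our polynomial has very large degree: the bound $O(m^5n^5)$ stated in 2006 is not recovered.

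*Keywords:* Max-algebra; Two-sided system; Strongly polynomial algorithm; Contraction

## 1. Introduction

Suppose that $n$ suppliers feed two assembly lines at each of $m$ sites. Supplier $j$ starts at time $x_j$. Its parts reach the first line at site $i$ after $a_{ij}$ units of time, and the second line after $b_{ij}$ units. A line starts as soon as all its parts have arrived. The two lines at every site start together exactly when

$$\max_j\,(a_{ij}+x_j)=\max_j\,(b_{ij}+x_j)\qquad(i=1,\dots,m).$$

In max-algebra this is the two-sided system $A\otimes x=B\otimes x$. If the suppliers have deadlines, one asks for the latest starting times that respect them.

A pseudopolynomial method for such systems is given in [8]. Butkovič and Zimmermann [5] proposed an algorithm and claimed that it needs $O(m^5n^5)$ operations. Bezem, Nieuwenhuis and Rodríguez-Carbonell [3] refuted this claim by exhibiting instances on which it takes exponential time. What can be proved, therefore, is the existence statement of [5]: some strongly polynomial algorithm solves the problem.

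The problem is equivalent to solving mean-payoff games [1,4], and a strongly polynomial algorithm for these was obtained in a recent preprint of OpenAI [13]. Its core is a recursive search for a hidden vector. The search is explained by Fearnley [9], proved in full by Lu, Xiao and Fang [12, Section 3.3.1], and modified in [2,7]. Truffet [14] has announced a different method, which we have neither verified nor used.

Our proof is a simplification of that search, and its architecture is due to [13]. This includes the weighted experts, their pivots, the passing of a small share of weight to each recursive call, the two uses of medians, and a logarithmic potential with a reserve for future pivots. Compared with the proof as given in [12], we remove the following.

1. *Signs, ties and exact optimisation.* We evaluate a contraction only at the leaves of the recursion, and an expert's gain is a difference of two losses. All proposals are integer points, and it suffices to minimise to within a constant. No directional derivatives, optimal vertices, half-integrality or separation oracle are needed.
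2. *The assignment of thresholds down the tree.* We classify a round afterwards, by the error it actually made. One induction with three cases replaces the light and heavy rounds, the splitting of mass at a cutoff and the separate selection of pivots.
3. *Counting in five dimensions.* An expert guesses two differences of coordinates, so all sums are taken over polygons.
4. *Games.* The maximum solution is read off by rounding one fixed point, without strategies or policy improvement.

Some of these changes have precedents. Experts on two coordinates and a pivot occur in [2]. Approximate minimisers, and the testing of one returned point against several thresholds, occur in [7]. The doubling argument in Lemma 4.2 is of the kind used by Clarkson [6], and compression of the data in the manner of [10] is used in [7,12]. Our description of [13] rests on the accounts in [2,7,12].

We have aimed at a short proof throughout, and our exponent is much worse than those in [7]. We know of no valid proof of the bound $O(m^5n^5)$ for any algorithm.

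## 2. Formulation of the problem

Let $S=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$, and let $a_{ij},b_{ij}$ $(i\in S,\ j\in N)$ be rational. Put

$$a_i(x)=\max_{j\in N}(a_{ij}+x_j),\qquad b_i(x)=\max_{j\in N}(b_{ij}+x_j),$$

$$M=\{x\in\mathbb R^n: a_i(x)=b_i(x)\text{ for all }i\in S\},\qquad M(\bar x)=\{x\in M:x\le\bar x\}.$$

Inequalities, maxima, minima, rounding and the addition of a scalar act on vectors componentwise. So does the median, written $\operatorname{med}$, of an odd number of vectors. The norm $\|\cdot\|$ is the maximum norm. The set $M$ is closed under maxima and under adding scalars. In particular, $M(\bar x)$ is empty only if $M$ is.

An algorithm is *strongly polynomial* if it makes a number of arithmetic operations and comparisons polynomial in $m$ and $n$, on numbers whose length is polynomial in that of the input.

**Theorem 2.1.** *There is a deterministic strongly polynomial algorithm which, given $A,B\in\mathbb Q^{m\times n}$ and $\bar x\in\mathbb Q^n$, finds the maximum element of $M(\bar x)$ or correctly reports that $M=\emptyset$.*

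We use two classical results.

**Fact A** (Frank and Tardos [10]). *Given $v\in\mathbb Q^d$ and a positive integer $k$, one can find $\hat v\in\mathbb Z^d$ with $\|\hat v\|\le 2^{4d^3}k^{d(d+2)}$ such that $c\cdot v$ and $c\cdot\hat v$ have the same sign for every $c\in\mathbb Z^d$ with $\sum|c_i|<k$. The number of arithmetic operations is polynomial in $d$ and $\log k$, and all numbers have length polynomial in that of the input.*

**Fact B** (the ellipsoid method; a special case of [11, Theorem 4.3.13]). *Let $R$ be a positive integer and let $\Phi:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz, given by an oracle for its values at rational points. A rational point of $[-R,R]^n$ at which $\Phi$ is within $1/2$ of its minimum over this cube can be found in oracle-polynomial time.*

For the rest of this section assume that the coefficients are integers of absolute value at most $K$, where $K\ge1$ is an integer.

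**Lemma 2.1.** *If $M\ne\emptyset$, then $M(0)$ has a maximum element $x^*$, and it is an integer point of $[-2K,0]^n$.*

**Proof.** Take $x\in M(0)$ and add a scalar so that its largest coordinate is $0$. Both sides of each equation are now at least $-K$, so raising all coordinates below $-2K$ to $-2K$ changes neither side. Rounding up also preserves the equations. Thus every element of $M(0)$ lies below an integer solution in $[-2K,0]^n$. Let $x^*$ be the maximum of these finitely many solutions. $\square$

Define $T:\mathbb R^n\to\mathbb R^n$ by

$$T(x)_j=\min_{i\in S}\bigl(\min(a_i(x),b_i(x))-\max(a_{ij},b_{ij})\bigr).$$

The inequality $x\le T(x)$ says that $\max(a_i(x),b_i(x))\le\min(a_i(x),b_i(x))$ for all $i$, so it is equivalent to $x\in M$. The map $T$ is monotone and $1$-Lipschitz, and it commutes with adding scalars and with rounding down. Put

$$\varepsilon=\frac1{n+2},\qquad L=2K(n+2),\qquad G(x)=\min\bigl(0,\,T((1-1/L)x)\bigr).\tag{1}$$

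Then $G$ is a monotone contraction with factor $1-1/L$. Let $z$ be its fixed point.

**Lemma 2.2.** *If $M\neq\emptyset$, then $x^*\le z<x^*+1-\varepsilon$.*

**Proof.** Since $x^*\le0$, we have $G(x^*)\ge\min(0,T(x^*))\ge x^*$. Iterating $G$ gives $x^*\le z\le0$. Hence $\|z\|\le2K$, and

$$z\le T(z-z/L)\le T(z)+\varepsilon .$$

As $k$ runs from $0$ to $n+1$, each coordinate of $\lfloor z+k\varepsilon\rfloor$ changes at most once. So for some $k\in\{1,\dots,n+1\}$ the vector $x=\lfloor z+k\varepsilon\rfloor$ equals $\lfloor z+(k-1)\varepsilon\rfloor$. Then $x\le0$ and $T(x)=\lfloor T(z)+k\varepsilon\rfloor\ge x$, that is, $x\in M(0)$. Therefore $\lfloor z+\varepsilon\rfloor\le x\le x^*$. $\square$

## 3. The algorithm

By Lemma 2.2, the main task is to approximate $z$. We state it as a search problem. Fix the constant $Q=10^4$. We are given positive integers $R$ and $\Delta$, and a map $F$ from $X=\mathbb Z^n\cap[-R,R]^n$ to itself. An unknown point $h\in X$ satisfies

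$$\|F(x)-h\|\le\max(\|x-h\|-Q,\ \Delta)\qquad\text{for all }x\in X,\tag{2}$$

and we want a point within distance $\Delta$ of $h$. Iterating $F$ may take about $R/Q$ steps, whereas we can afford only a polynomial in $n$ and $\log(R+\Delta)$.

Let $J=\{\pm1,\dots,\pm n\}$ and write $x_{-j}=-x_j$, so that $\|x\|=\max_{s\in J}x_s$. Let $D$ be the least odd positive integer with

$$2^{D/2}>2n\,(7/5)^D.\tag{3}$$

Since $\sqrt2>7/5$, we have $D=O(\log 2n)$.

The search is recursive. A call at depth $\ell\le D$ receives a *history* $y^0,\dots,y^{\ell-1}\in X$, consisting of the points currently proposed by its ancestors.

A *pivot* is either the symbol $*$ or a pair $(k,w)$ with $0\le k<D$ and $w\in J$. At depth $\ell$, the pivot $*$ and the pivots $(k,w)$ with $k<\ell$ are *awake*. An *expert* is a tuple $e=(s,u,\pi,\alpha,\beta)$, where $s,u\in J$, $\pi$ is a pivot, and $\alpha,\beta$ are integers of absolute value at most $2R+\Delta+Q$. Let $E$ be the set of experts. In a given call, the *loss* of $e$ at $y$ is

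$$U_e(y)=\begin{cases}\max(\alpha-y_s,\ \beta-y_u,\ 0)&\text{if }\pi=*,\\ \max(\alpha-y_s,\ \beta-y_u,\ -y^k_w)&\text{if }\pi=(k,w)\text{ is awake},\\ 0&\text{otherwise.}\end{cases}$$

A call also receives positive weights $W(e)$, $e\in E$, whose sum we denote by $|W|$. Put

$$r=2Q+1,\qquad r_0=1500\lceil\log_2|E|\rceil+1 .$$

The initial call has the empty history and all weights equal to $1$.

**Algorithm I** (a call with history $y^0,\dots,y^{\ell-1}$ and weights $W$)

$\boxed1$ If $\ell=D$, return the point $F(\operatorname{med}(y^0,\dots,y^{D-1}))$ and the weights $W$. Otherwise perform $r$ *rounds* of steps 2–5, or $r_0$ rounds if $\ell=0$, and then go to step 6.

$\boxed2$ Find $y\in X$ at which $\sum_eW(e)U_e(y)$ is within $|W|$ of its minimum over $X$.

$\boxed3$ Call Algorithm I with history $y^0,\dots,y^{\ell-1},y$ and weights $W/Q$. Let this *child* return the point $x$ and the weights $W'$.

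$\boxed4$ Obtain $\tilde y$ by moving each coordinate $y_j$ towards $x_j$ by $\min(Q,|x_j-y_j|)$. Put $g_e:=(U_e(y)-U_e(\tilde y))/Q$ for all $e$.

$\boxed5$ $W(e):=(1-2/Q)(1+g_e/9)\,W(e)+W'(e)$ for all $e$.

$\boxed6$ Return the median of the points $x$ obtained in the rounds, and the weights $W$.

Step 2 ensures that the experts as a whole gain almost nothing from the move to $\tilde y$. We shall see that, if the search fails, the experts who have guessed correctly gain more than this allows. The pivot puts a floor under an expert's loss, which protects the expert in rounds where $x$ is already accurate enough.

To return from integer data to the original system, we use *selections*. A selection $\sigma$ consists of two indices $\sigma_i,\sigma_i'\in N$ for each $i\in S$. Let $M_\sigma$ be the set of $x\le0$ such that

$$\max(a_{ij},b_{ij})+x_j\le\min\bigl(a_{i\sigma_i}+x_{\sigma_i},\ b_{i\sigma'_i}+x_{\sigma'_i}\bigr)\qquad(i\in S,\ j\in N).\tag{4}$$

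These are precisely the points of $M(0)$ at which $\sigma_i$ and $\sigma_i'$ attain the maxima $a_i(x)$ and $b_i(x)$. Hence $M(0)=\bigcup_\sigma M_\sigma$. System (4) consists of $4mn$ difference constraints.

**Algorithm II**

$\boxed1$ Add $\bar x_j$ to column $j$ of $A$ and of $B$, for each $j$. The upper bound is now $0$.

$\boxed2$ Apply Fact A with $k=4n+1$ to the $2mn$ coefficients. Call the resulting integer system *compressed*. Let $K$ be the larger of $1$ and the largest absolute value of its coefficients, and define $\varepsilon,L,G$ for it by (1).

$\boxed3$ Put $\Delta:=(Q+2)L$, $\Lambda:=2(n+2)(\Delta+1)$ and $R:=2K\Lambda$. Let $F(v)$ be obtained from $\Lambda G(v/\Lambda)$ by projecting onto $[-R,R]^n$ and rounding to the nearest integers. Run Algorithm I, obtaining a point $v$.

$\boxed4$ Put $\hat x:=\lfloor v/\Lambda+\varepsilon/2\rfloor$. Unless $\hat x\le0$ and $\hat x$ solves the compressed system, report $M=\emptyset$ and STOP.

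$\boxed5$ Choose a selection $\sigma$ attaining the maxima of the compressed system at $\hat x$. For the coefficients of step 1, compute the maximum element $x^\sigma$ of $M_\sigma$ by the Bellman–Ford method. Output $x^\sigma+\bar x$.

**Remark 3.1.** Correctness is proved in Section 4. The set $E$ is too large to list, and Section 5 shows how to avoid listing it.

## 4. Theoretical background of the algorithms

**Lemma 4.1.** *Weights remain positive, and no round or call increases their sum.*

**Proof.** Each $U_e$ is $1$-Lipschitz, so $|g_e|\le1$ and positivity is preserved. Since $\tilde y\in X$, step 2 gives $\sum_eW(e)g_e\le|W|/Q$. By induction from depth $D$ upwards, $|W'|\le|W|/Q$. The sum after step 5 is thus at most $(1-2/Q)(1+1/Q)|W|+|W|/Q\le|W|$. $\square$

Fix a run of Algorithm I and a point $h\in X$ satisfying (2). Write $d_s(y)=h_s-y_s$. The *error* of a call is the distance from $h$ of the point it returns. Its *growth* $\lambda(e)$ is the weight of $e$ returned by the call divided by the weight received.

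The *level* of an awake pivot is defined by

$$t(*)=\Delta,\qquad t(k,w)=d_w(y^k)-Q .$$

For $s,u\in J$ and any pivot $\pi$, the *correct expert* is

$$e(s,u,\pi)=(s,u,\pi,\ h_s-c,\ h_u-c),$$

where $c=\Delta$ if $\pi=*$, and $c=h_w-Q$ if $\pi=(k,w)$. When $\pi$ is awake, the loss of this expert is

$$\max\bigl(d_s(y),\ d_u(y),\ t(\pi)\bigr)-c.\tag{5}$$

Consider a call at depth $\ell$. Let $\pi$ be an awake pivot of level $t$, and let $p$ be a probability distribution on $J$. We say that $(\pi,p)$ is a *witness* against the call if $t\ge\Delta$, the error of the call exceeds $t$, and

$$p_s\ge\frac{2^{\nu_s}}{2n\,(7/5)^{\ell}}\quad(s\in J),\qquad\text{where }\ \nu_s=\#\{k<\ell: d_s(y^k)>t+Q\}.\tag{6}$$

Given a witness and a function $\varphi:E\to\mathbb R$, put

$$\bar\varphi(\tau)=\sum_{s,u\in J}p_sp_u\,\varphi(e(s,u,\tau))\quad\text{for each pivot }\tau,$$

$$\langle\varphi\rangle=\bar\varphi(\pi)+\sum_{k=\ell}^{D-1}2^{\ell-k}\sum_{w\in J}p_w\,\bar\varphi(k,w).$$

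This is a linear combination of values of $\varphi$, with nonnegative coefficients whose sum is at most $3$.

**Lemma 4.2.** *If there is a witness against a call, then the call has depth less than $D$, and $\langle\ln\lambda\rangle\ge q/500$, where $q$ is its number of rounds.*

**Proof.** We use induction from depth $D$ upwards. Let $(\pi,p)$ be the witness and let $t=t(\pi)$.

Suppose that $\ell=D$. Since $p_s\le1$, (3) and (6) give $\nu_s<D/2$ for every $s$. So the median of the history is within $t+Q$ of $h$. By (2) the error is at most $t$, a contradiction.

Let $\ell<D$, and consider one round. Denote the child's error by $\rho$ and its growth by $\lambda'$. The round multiplies $W(e)$ by

$$\mu(e)=(1-2/Q)(1+g_e/9)+\lambda'(e)/Q .$$

The first summand is less than $2$, so $\mu(e)$ is at least that summand times $\max(1,\lambda'(e)/(2Q))$. Put

$$f(e)=\max\Bigl(0,\ \ln\frac{\lambda'(e)}{2Q}\Bigr),\qquad\Gamma=\sum_{s,u\in J}p_sp_u\ln\bigl(1+g_{e(s,u,\pi)}/9\bigr).$$

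We have $\ln(1-2/Q)\ge-3/Q$, and $g_e=0$ if the pivot of $e$ is not awake. Hence

$$\langle\ln\mu\rangle\ge-9/Q+\Gamma+\langle f\rangle.\tag{7}$$

We claim that

$$\Gamma+\langle f\rangle\ge0\ \text{ if }\rho\le t,\qquad\Gamma+\langle f\rangle\ge0.006\ \text{ if }\rho>t.\tag{8}$$

For each $s\in J$, either $\tilde y_s=y_s+Q$ or $\tilde y_s\ge x_s$. Therefore

$$d_s(\tilde y)\le\max(d_s(y)-Q,\ \rho).\tag{9}$$

Let $H=\{s\in J:d_s(y)\ge\rho+Q\}$, and recall that $f\ge0$.

*Case I: $\rho\le t$.* By (5) and (9), no expert $e(s,u,\pi)$ has a larger loss at $\tilde y$ than at $y$. So $\Gamma\ge0$.

*Case II: $\rho>t$ and $p(H)\ge1/3$.* If $s$ or $u$ lies in $H$, then (5) and (9) give $g_{e(s,u,\pi)}=1$. Such pairs have probability at least $5/9$. Hence

$$\Gamma\ge\tfrac59\ln\tfrac{10}9+\tfrac49\ln\tfrac89>0.006 .$$

*Case III: $\rho>t$ and $p(H)<1/3$.* We construct a witness against the child. Order $J$ by nonincreasing $d_s(y)$, take the shortest initial segment of probability greater than $2/5$, and delete the elements of $H$. The remaining set has probability greater than $1/15$. Choose $w$ in it with $\bar f(\ell,w)$ least. Then

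$$\bar f(\ell,w)\le15\sum_{w'\in J}p_{w'}\bar f(\ell,w').\tag{10}$$

In the child, the pivot $(\ell,w)$ is awake and has level $d_w(y)-Q$. This is less than $\rho$, because $w\notin H$. Let $\pi'$ be one of $\pi$ and $(\ell,w)$ whose level $t'$ is the larger, so that $t\le t'<\rho$.

Every element of $C=\{s:d_s(y)>t'+Q\}$ precedes $w$ in our order, so $p(C)\le2/5$. Obtain $p'$ by doubling $p$ on $C$ and dividing by $1+p(C)\le7/5$. Since $t'\ge t$, the child's count $\nu_s'$ is at most $\nu_s+1$ on $C$ and at most $\nu_s$ elsewhere. Thus (6) holds for the child, and $(\pi',p')$ is a witness against it.

Let $\langle\cdot\rangle'$ be the combination belonging to this witness. From $p'\le2p$, $f\ge 0$ and (10) we get

$$\langle f\rangle'\le4\bar f(\pi')+16\sum_{k=\ell+1}^{D-1}2^{\ell-k}\sum_{w'\in J}p_{w'}\bar f(k,w')\le60\,\langle f\rangle .$$

By induction, the child has depth less than $D$, and

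$$\langle f\rangle'\ge\langle\ln\lambda'\rangle'-3\ln(2Q)\ge r/500-30>10 .$$

So $\langle f\rangle>1/6$, while $\Gamma\ge\ln(8/9)>-1/8$. This completes the proof of (8).

Finally, the error of our call exceeds $t$, so $d_s>t$ at the returned median for some $s$. Then $d_s(x)>t$, and hence $\rho>t$, in more than half of the rounds. Since $\lambda$ is the product of the factors $\mu$, summing (7) gives

$$\langle\ln\lambda\rangle\ge0.003\,q-9q/Q\ge q/500.\qquad\square$$

**Theorem 4.1.** *If $h\in X$ satisfies (2), then Algorithm I returns a point within distance $\Delta$ of $h$.*

**Proof.** Otherwise the pivot $*$ and the uniform distribution form a witness against the initial call. Lemma 4.2 then gives $\langle\ln\lambda\rangle\ge r_0/500>3\ln|E|$. But all initial weights are $1$, so $\lambda(e)\le|E|$ for every $e$ by Lemma 4.1. Hence $\langle\ln\lambda\rangle\le3\ln|E|$, a contradiction. $\square$

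**Theorem 4.2.** *Algorithm II outputs the maximum element of $M(\bar x)$ if $M\neq\emptyset$, and reports $M=\emptyset$ otherwise.*

**Proof.** Step 1 is a change of variables, so we may assume that $\bar x=0$.

If the compressed system has no solution, the algorithm stops in step 4. Suppose that it has one, and let $x^*$ and $z$ be its vectors from Section 2. Then $\Lambda z\in[-R,R]^n$. Round $\Lambda z$ to the nearest integers, obtaining $h\in X$. For all $x\in X$,

$$\|F(x)-h\|\le1+(1-1/L)\|x-\Lambda z\|\le(1-1/L)\|x-h\|+2 .$$

As $\Delta=(Q+2)L$, the right-hand side is at most $\|x-h\|-Q$ when $\|x-h\|\ge\Delta$, and at most $\Delta$ otherwise. So (2) holds, and Theorem 4.1 gives

$$\|v/\Lambda-z\|\le(\Delta+1)/\Lambda=\varepsilon/2 .$$

By Lemma 2.2, $\hat x=x^*$.

It remains to compare the two systems. Write each constraint of (4) as $x_j\le x_{j'}+c$, where $c$ is a difference of two coefficients, and regard it as an arc from $j'$ to $j$ of length $c$. Then $M_\sigma\ne\emptyset$ if and only if no simple cycle has negative length. In that case $M_\sigma$ has a maximum element $x^\sigma$, and $x^\sigma_j$ is the least length of a simple path ending at $j$, the empty path included.

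The length of a simple cycle is a signed sum of at most $4n$ coefficients. So is the difference of the lengths of two simple paths, even when they belong to different selections. Step 2 preserves the signs of all such sums. Hence the same selections have $M_\sigma\neq\emptyset$ in both systems, and the same inequalities $x^\sigma\ge x^{\tau}$ hold between them.

In particular, one system is solvable if and only if the other is. If they are solvable, the selection of step 5 satisfies $x^\sigma=\hat x\ge x^\tau$ in the compressed system whenever $M_\tau\ne\emptyset$. Therefore $x^\sigma\ge x^\tau$ in the original system too, and there $x^\sigma$ is the maximum element of $M(0)=\bigcup_\tau M_\tau$. $\square$

## 5. Computational complexity of the algorithm

**Lemma 5.1.** *For any map $F:X\to X$, Algorithm I can be carried out with a number of bit operations and evaluations of $F$ polynomial in $n$ and $\log(R+\Delta)$.*

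**Proof.** There are at most $Z=r_0r^D$ rounds in all. This is polynomially bounded, because $r$ is a constant, $D=O(\log2n)$ and $r_0=O(\log|E|)$. Every weight is at most $|E|$ by Lemma 4.1. As $Qg_e$ is an integer, $(9Q^3)^Z$ is a common denominator of all weights. So the weights have polynomial length.

*Storing the weights.* Fix one of the $4n^2(1+2nD)$ triples $(s,u,\pi)$, and regard its experts as integer points $(\alpha,\beta)$ of the plane. A *cell* is a set of integer points of the form

$$\{(\alpha,\beta):\ \alpha\in I_1,\ \beta\in I_2,\ \alpha-\beta\in I_3\},$$

where $I_1,I_2,I_3$ are bounded intervals.

Consider a round in which $\pi$ is awake; in any other round $g_e=0$. Of the three terms in $U_e(y)$, one that lies more than $2Q$ below the largest affects neither $U_e(y)$ nor $U_e(\tilde y)$. So $g_e$ is determined by comparing the three pairwise differences of these terms with the integers from $-2Q$ to $2Q$. This amounts to comparing each of $\alpha$, $\beta$ and $\alpha-\beta$ with $4Q+1$ known integers.

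The comparisons from all rounds so far cut the range of each of these three forms into $O(Z)$ intervals. They therefore divide the experts into $O(Z^3)$ cells, on each of which all weight functions computed so far are constant. We store one weight per cell for each open call, and copy it when the cell is cut.

*Summing over a cell.* For fixed $\alpha$, the variable $\beta$ runs through $I_2\cap(\alpha-I_3)$. Split $I_1$ into a bounded number of intervals, on each of which this set is either empty or has endpoints affine in $\alpha$. The sum of an affine function over $\beta$ is then a polynomial in $\alpha$ of degree at most two, which is summed over $\alpha$ by the usual formulae. This also finds a point in each nonempty cell, at which $g_e$ can be computed.

*Step 2.* The function $\Phi(y)=\sum_eW(e)U_e(y)/|W|$ is convex and $1$-Lipschitz. To evaluate it at a rational $y$, cut the cells temporarily according to which term of $U_e(y)$ is largest. On each of the resulting cells $U_e(y)$ is affine in $(\alpha,\beta)$, so $\Phi(y)$ is found in polynomial time. Apply Fact B and round the answer to the nearest integers. Rounding raises $\Phi$ by at most $1/2$, so we obtain a point as required in step 2. $\square$

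**Proof of Theorem 2.1.** Algorithm II is correct by Theorem 4.2. Steps 1 and 2 are strongly polynomial, and by Fact A they produce integers whose length is polynomial in $m$ and $n$ alone. The same is then true of $L,\Delta,\Lambda$ and $R$. By Lemma 5.1 and the explicit formula for $F$, steps 3 and 4 and the choice of $\sigma$ take a number of bit operations polynomial in $m$ and $n$. The Bellman–Ford computation makes $O(mn^2)$ additions and comparisons, on signed sums of $O(n)$ input numbers. $\square$

## 6. Conclusions

Two-sided systems with finite rational coefficients can be solved in strongly polynomial time, including the computation of the maximum solution below a given bound. Beyond classical tools, the proof rests on the single induction of Lemma 4.2.

The algorithm is not practical. With our constants the bound on the number of rounds is already $O(n^{981}\log|E|)$. Finding an algorithm that attains the bound $O(m^5n^5)$ of [5] remains, to our knowledge, an open problem.
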